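# Inferring Latent Features from Networks Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## with Applications to Overlapping Correlation Clustering and Boolean Matrix Factorization

## ABSTRACT

A basic way to explain a network is to give each vertex $k$ binary features, so that two vertices are adjacent roughly when they share one. Maximizing the number of correctly explained pairs is the overlapping correlation clustering problem. Tsourakakis derived it as the maximum likelihood problem of a generative model, noted a trivial constant-factor approximation, and raised the question of a polynomial time approximation scheme (PTAS).

We show that when $k$ is part of the input, the trivial algorithm is optimal under the Small-Set Expansion Hypothesis. It is hard to distinguish graphs that $k$ features explain on a $1-\epsilon$ fraction of the pairs from graphs on which even $Ck$ features explain at most $1/2+\epsilon$, for any constants $\epsilon$ and $C$. The threshold $1/2$ also holds for the weighted objective used on sparse networks and for Boolean matrix factorization. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that there is no PTAS, even on graphs that $k$ features explain perfectly.

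## Categories and Subject Descriptors

G.2.2 [**Graph Theory**]: Graph Algorithms; F.2.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

Latent features; Overlapping clustering; Boolean rank; Hardness of approximation; Small-set expansion

## 1. INTRODUCTION

Latent feature models attribute the edges of a network to hidden interests that its vertices share. Let $G(V,E)$ be a graph with $n$ vertices and $N=\binom n2$ pairs. A *$k$-labeling* $\omega:V\to\{0,1\}^k$ predicts the edge set $\mathcal F(\omega)=\{\{x,y\}:\omega(x)^T\omega(y)\ge1\}$. Its score is the number of pairs it predicts correctly:

$$h(\omega)=N-|E\,\triangle\,\mathcal F(\omega)|. \tag{1}$$

This objective is due to Bonchi, Gionis and Ukkonen [9]. Tsourakakis [30] interpreted it as a likelihood and optimized it with a Metropolis chain, which performs well in practice but has no approximation guarantee. The scores of the all-zeros and all-ones labelings sum to $N$, so the better of the two is a $1/2$-approximation. Whether there is a PTAS was left open in [30].

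For fixed $k$, the general theory of dense instances gives one [4, 17, 19]. There are reasons to expect the same for arbitrary $k$. Maximizing agreements in correlation clustering has a PTAS with no bound on the number of clusters [6], and dense constraint satisfaction problems with polynomial-size alphabets have quasi-polynomial approximation schemes [22].

Moreover, the known obstructions to a perfect score disappear once a few errors are allowed. Consider $K_{n/2,n/2}$, which needs $n^2/4$ features for a perfect score [30, Lemma 2]. Cut each side into $1/\epsilon$ equal blocks and create one feature for each pair of opposite blocks. These $1/\epsilon^2$ features err only inside blocks, on less than an $\epsilon$ fraction of the pairs. This leads to our question:

*If $k$ latent features explain almost all of a network, can we efficiently find features that explain it better than the trivial labelings do?*

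Our contributions are the following.

**Optimal hardness.** Under the Small-Set Expansion Hypothesis, and with $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the answer is no. Given a graph that $k$ features explain up to an $\epsilon$ fraction of the pairs, it is hard to find $Ck$ features whose predictions have any constant correlation with the graph (Theorem 3). So the approximation threshold of Objective 1 is exactly $1/2$.

**No PTAS.** Without that hypothesis, it is NP-hard under randomized reductions to distinguish graphs with a perfect $k$-labeling from graphs on which every $k$-labeling errs on a constant fraction of the pairs (Theorem 4). This answers the question of [30].

**Technique.** We need a lower bound on the number of features that holds even when almost half of the pairs may be wrong. Lemma 3 derives one from a moment inequality.

**Applications.** We obtain the same threshold for the weighted objective of [30] and for Boolean matrix factorization. We also obtain limits on the precision and recall of every efficient method.

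## 2. THEORETICAL PRELIMINARIES

The rows and columns of our matrices are finite probability spaces, and $\mathbb E$ averages over an independent row $u$ and column $v$. Logarithms are natural.

DEFINITION 1 (BOOLEAN RANK). *A 0/1 matrix has Boolean rank at most $k$ if its ones form a union of $k$ rectangles $A_i\times B_i$. The rows in $A_i$ and the columns in $B_i$ are said to have feature $i$.*

DEFINITION 2 (SMALL-SET EXPANSION). *For a vertex set $Q$ of a regular graph $\Gamma$, let $\mathrm{stay}(Q)$ be the probability that a random neighbor of a random vertex of $Q$ lies in $Q$. The problem $\mathrm{SSE}(\sigma,\eta,\delta)$ takes a regular graph, possibly weighted, with $\delta|V_\Gamma|$ an integer, and asks to distinguish:*

- *Yes: some set of size $\delta|V_\Gamma|$ has $\mathrm{stay}\ge\sigma$.*
- *No: every set of that size has $\mathrm{stay}\le\eta$.*

The *Small-Set Expansion Hypothesis* (SSEH) [28, 29] states that for every $\eta>0$ there is $\delta>0$ for which $\mathrm{SSE}(1-\eta,\eta,\delta)$ is NP-hard. We need only the weaker version in which $1-\eta$ is replaced by some fixed $\sigma>0$. We assume throughout that $\Gamma$ is large.

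We use the following known results.

THEOREM 1 ([15]). *Let $F_1,\dots,F_g\ge0$ be functions of independent random variables, each variable being an argument of at most two of them. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$.*

THEOREM 2 ([8]). *There is $c>0$ such that, given an integer $k_0$ and a graph with $m$ edges and maximum degree three, it is NP-hard to distinguish vertex cover number at most $k_0$ from at least $k_0+cm$.*

We also use standard inequalities from [10]. The Efron–Stein inequality states that a function $U$ of independent variables satisfies $\mathrm{Var}\,U\le\sum_i\mathbb E(U-U_i)^2$ whenever $U_i$ does not depend on the $i$-th variable. If $a_1,\dots,a_K$ are independent, then $\sum_jI(a_j;T)\le H(T)$ for every $T$. A bit with mean $x$ has entropy at most $\sqrt{3x}$.

The next lemma is a version of the sampling theorem for dense problems [1, 2]. Write $\mathrm{val}_k(Z)$ for the maximum of $\mathbb E[Z(u,v)Y(u,v)]$ over all $Y$ of Boolean rank at most $k$.

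LEMMA 1. *Let $Z$ have entries in $[-1,1]$ and row set $\mathcal R$. Form $\hat Z$ by drawing $n$ rows and $n$ columns independently. If $n$ exceeds a fixed polynomial in $k$, $\log|\mathcal R|$ and $1/\epsilon$, then $\mathrm{val}_k(\hat Z)\le\mathrm{val}_k(Z)+2\epsilon$ with probability $1-e^{-\Omega(\epsilon^2n)}$.*

PROOF. First sample only the columns. A *key* is a list of $m=\lceil32(k+1)/\epsilon^2\rceil$ labeled rows. It assigns to every column of $Z$ the label that scores best against these rows.

Fix an optimal labeling of the column-sampled matrix and draw a key from its labeled rows. For each column, the key estimates the scores of all $2^k$ labels with expected maximum error at most $\sqrt{2(k+1)/m}\le\epsilon/4$. Hence the column labels assigned by some key lose at most $\epsilon/2$.

For a fixed key, row and row label, the average score over the sampled columns exceeds its mean by $\epsilon/2$ with probability at most $e^{-\epsilon^2n/8}$. There are $(|\mathcal R|2^k)^{m+1}$ such triples, so by a union bound the value grows by at most $\epsilon$. Now sample the rows and repeat the argument, with $n$ in place of $|\mathcal R|$. $\square$

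## 3. PROPOSED REDUCTION

**Pointer matrices.** A *channel* is a finitely supported random pair $(t,w)$ in which $t$ is uniform on a set $J$ of $K$ *pointers*. Given a channel, an integer $S$ and a density $\rho\in(0,1)$, we define a matrix $X$.

- A row is $u=(s,a)$. Its *type* $s$ is uniform in $[S]$. Its *table* $a\in\{0,1\}^J$ is independent of $s$ and has independent entries of mean $\rho$.
- A column is $v=(w,t_1,\dots,t_S)$. We draw $w$ from the channel, and then draw $t_1,\dots,t_S$ independently from the law of $t$ given $w$.
- The entry is $X(u,v)=a_{t_s}$.

One feature per type and pointer represents $X$ exactly, using $SK$ features. We will show that it is hard to decide whether the types can share $O(K)$ features, with a constant independent of $S$. The following property rules out such sharing.

DEFINITION 3. *A channel is $(g,\gamma)$-diffuse if every function $f$ with values in $[0,1]$ satisfies*

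$$\mathbb E_t\big[\,\mathbb E[f(w)\mid t]^g\,\big]\le(\mathbb Ef(w))^{g/2}+\gamma .$$

**A lower bound on the number of features.** We will reconstruct the predictions made for a row from a small random subset of its features. The next lemma provides the extrapolation.

LEMMA 2. *For all $\tau,\epsilon\in(0,1)$ there are finitely many $\theta_l\in(0,\tau]$ and reals $c_l$ such that*

$$\Big|\sum_lc_l(1-\theta_l)^\nu-1(\nu=0)\Big|\le\epsilon\qquad\text{for all integers }\nu\ge0 .$$

PROOF. Consider the sequences tending to zero, with the supremum norm. The dual space is $\ell_1$. If $y\in\ell_1$ annihilates $((1-\theta)^\nu)_{\nu\ge0}$ for every $\theta\in(0,\tau]$, then the power series $\sum_\nu y_\nu x^\nu$ vanishes on $[1-\tau,1)$, so $y=0$. By the Hahn–Banach theorem these sequences span a dense subspace. $\square$

LEMMA 3 (SOUNDNESS). *Let $0<\epsilon<1/2$ and $C_1\ge1$. Put $\tau=\epsilon^4/(9C_1^2)$, and let $g\ge(8/\epsilon)\log(1/\tau)$ be an integer. There are $\gamma>0$, $S$ and $K_0$, depending only on $\epsilon,C_1,g$, with the following property. If the channel is $(g,\gamma)$-diffuse and $K\ge K_0$, then every $Y$ of Boolean rank at most $C_1K$ satisfies*

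$$|\mathbb E[(X-\rho)Y]|\le4\epsilon .$$

It will be essential that $g$ needs to grow only logarithmically in $C_1$.

PROOF. Take $\theta_l,c_l$ from Lemma 2. Set $\Lambda=\sum_l|c_l|$ and $\pi_0=(\epsilon/\Lambda)^2$. For an integer $z$, let $b=4e^{-\epsilon z/2}$ and $\gamma=\tau^z\pi_0^g/6$. The assumption on $g$ gives $b^{g/2}\le2^g\tau^{2z}$, so we can fix $z$ with $b^{g/2}\le\gamma$. Finally set

$$\zeta=\tau\epsilon^2b/16,\qquad N_0=2^{1/\zeta},\qquad S=\lceil(gN_0/\gamma)^2\rceil,\qquad K_0=\epsilon^{-2}\log N_0 .$$

Let $A_i\times B_i$ be the rectangles of $Y$.

*Step 1: partition the rows.* For a set $P$ of rows, let $Y(P,v)=\mathbb E[Y(u,v)\mid u\in P]$. There is a partition of the rows into at most $N_0$ cells $P$ such that, for every $i$,

$$\sum_P\Pr[A_i\cap P]\;\mathbb E_v\big(Y(A_i\cap P,v)-Y(P,v)\big)^2\le\zeta. \tag{2}$$

To find it, start with one cell and split all cells by $A_i$ whenever $i$ violates (2). Each round increases $\sum_P\Pr[P]\,\mathbb E_vY(P,v)^2\in[0,1]$ by more than $\zeta$, so there are at most $1/\zeta$ rounds.

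Let $P(u)$ be the cell of $u$. Call feature $i$ *typical* in $P$ if

$$\Pr[A_i\mid P]\ge\tau\qquad\text{and}\qquad\mathbb E_v\big(Y(A_i\cap P,v)-Y(P,v)\big)^2\le\zeta/\tau .$$

By (2), every $i$ satisfies

$$\Pr_u[u\in A_i\text{ and }i\text{ is atypical in }P(u)]\le2\tau. \tag{3}$$

Call a column *open* for $P$ if $Y(P,v)\le1-\epsilon$.

*Step 2: no typical feature covers much of a pointer's columns.* Define

$$\pi(P,s,j)=\max_{i\text{ typical in }P}\Pr_v[v\in B_i,\ v\text{ open for }P\mid t_s=j],$$

where the empty maximum is zero. We claim that for a random row $u=(s,a)$ and an independent uniform $j\in J$,

$$\mathbb E\,\pi(P(u),s,j)\le\pi_0. \tag{4}$$

For $\mathbf u=(u_1,\dots,u_z)\in P^z$, let $Q(\mathbf u)$ be the set of columns that are open for $P$ and satisfy $Y(u_1,v)=\dots=Y(u_z,v)=1$. Let $i$ be typical in $P$, and draw the $u_l$ independently from $A_i\cap P$. Then $Q(\mathbf u)$ contains every open column of $B_i$. By Chebyshev's inequality, its expected measure is

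$$\mathbb E_v\big[1(v\text{ open})\,Y(A_i\cap P,v)^z\big]\le(1-\epsilon/2)^z+\frac{4\zeta}{\tau\epsilon^2}\le\frac b2 .$$

So its measure is at most $b$ with probability at least $1/2$. If the $u_l$ are instead drawn from $P$, they all land in $A_i$ with probability at least $\tau^z$. Therefore

$$\pi(P,s,j)^g\le2\tau^{-z}\,\mathbb E_{\mathbf u\in P^z}\Big[1\big(\Pr[Q(\mathbf u)]\le b\big)\,\Pr[Q(\mathbf u)\mid t_s=j]^g\Big]. \tag{5}$$

Now fix any set $Q$ of columns of measure at most $b$. Put $f(w)=\Pr[Q\mid w]$ and $e_s=\Pr[Q\mid w,t_s]-f(w)$. The $t_s$ are independent given $w$, so Bessel's inequality gives $\sum_s\|e_s\|_2^2\le1$. Also,

$$\Pr[Q\mid t_s=j]=\mathbb E[f(w)\mid t_s=j]+\mathbb E[e_s\mid t_s=j].$$

Since $x^g$ is $g$-Lipschitz on $[0,1]$, diffuseness yields

$$\mathbb E_j\Pr[Q\mid t_s=j]^g\le b^{g/2}+\gamma+g\|e_s\|_2 .$$

For each cell, $\mathbb E_u[1(u\in P)\|e_s\|_2]\le\mathbb E_s\|e_s\|_2\le S^{-1/2}$. Applying these bounds to each $Q(\mathbf u)$ in (5) and summing over the cells gives

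$$\mathbb E\,\pi^g\le2\tau^{-z}\big(b^{g/2}+\gamma+gN_0S^{-1/2}\big)\le6\gamma\tau^{-z}=\pi_0^g .$$

Jensen's inequality gives (4).

*Step 3: compress each row.* Let

$$y(u,j)=\Pr_v[v\text{ open for }P(u),\ Y(u,v)=0\mid t_s=j].$$

The pairs with $Y(u,v)=0$ and $v$ not open for $P(u)$ have measure at most $\epsilon$. Since $\mathbb E(X-\rho)=0$,

$$|\mathbb E[(X-\rho)Y]|=|\mathbb E[(X-\rho)(1-Y)]|\le\epsilon+|\mathbb E_{u,j}[(a_j-\rho)\,y(u,j)]|. \tag{6}$$

The *sketch* of $u$ is $\Sigma=(P(u),T)$. The set $T$ contains every feature of $u$ that is atypical in $P(u)$, and each typical feature of $u$ independently with probability $\tau$. By (3), each feature lies in $T$ with probability at most $3\tau$. Hence

$$H(\Sigma)\le\log N_0+3\sqrt\tau\,C_1K\le2\epsilon^2K. \tag{7}$$

For $\theta\le\tau$, obtain $T_\theta$ from $T$ by keeping all atypical features, and each typical feature independently with probability $\theta/\tau$. Define

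$$U_\theta(j)=\Pr_v[v\text{ is open for }P(u)\text{ and has no feature in }T_\theta\mid t_s=j].$$

Fix $u$ and $j$. Then $T_\theta$ contains each typical feature of $u$ independently with probability $\theta$. Let $O$ be the set of open columns that share no atypical feature with $u$, and let $\nu(v)$ count the typical features shared by $u$ and $v$. Then

$$\mathbb E\,U_\theta(j)=\mathbb E_v\big[1(v\in O)(1-\theta)^{\nu(v)}\mid t_s=j\big].$$

By Lemma 2, $\sum_lc_l\,\mathbb EU_{\theta_l}(j)$ is within $\epsilon$ of $y(u,j)$.

Deleting a typical feature $i$ from $T_\theta$ raises $U_\theta(j)$ by the conditional measure of the open columns whose only feature in $T_\theta$ is $i$. Each such increment is at most $\pi=\pi(P(u),s,j)$, and the increments sum to at most one. The Efron–Stein inequality gives $\mathrm{Var}\,U_\theta(j)\le\pi$.

Let $\hat y(j)$ be $\sum_lc_lU_{\theta_l}(j)$, truncated to $[0,1]$. Averaging over $u$ and $j$ and using (4),

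$$\mathbb E|\hat y(j)-y(u,j)|\le\epsilon+\Lambda\sqrt{\pi_0}=2\epsilon. \tag{8}$$

*Step 4: the sketch is too short to predict the table.* The value $\hat y(j)$ is determined by $j$, $s$, $\Sigma$ and independent coins. By Pinsker's inequality, Jensen's inequality and (7),

$$|\mathbb E[(a_j-\rho)\hat y(j)]|\le\mathbb E\,\big|\mathbb E[a_j\mid s,\Sigma]-\rho\big|\le\Big(\frac1{2K}\sum_jI(a_j;\Sigma\mid s)\Big)^{1/2}\le\epsilon .$$

Together with (6) and (8), this proves the lemma. $\square$

**A channel from a graph.** Let $\Gamma$ be an instance of $\mathrm{SSE}(\sigma,\eta,\delta)$. Given $\epsilon<1/2$, $g\ge3$, $\gamma$ and $S$, set

$$\kappa=\lceil\sigma^{-1}\log(1/\epsilon)\rceil,\qquad M=\lceil\kappa/\epsilon\rceil,\qquad D=gM,\qquad R=\kappa/\delta .$$

A *point* is an element of $\Omega=V_\Gamma\times\{0,\dots,D-1\}^S$, that is, a vertex together with a *tag*. A *step* $x'$ from a point $x$ moves the vertex to a random neighbor and keeps the tag. A step from a uniform point is uniform.

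In the *ideal channel*, $t$ is a list of $\mathrm{Poisson}(R)$ independent uniform points. The unordered multiset $w$ consists of one step from each of them, together with $\mathrm{Poisson}((g-1)R)$ further uniform points.

The *actual channel* replaces both Poisson laws by finitely supported rational laws within total variation distance $\gamma'=\min(\gamma/(6g),\epsilon/2)$. To make $t$ uniform, we write it as $(\iota,x_1,\dots,x_L)$. Here $L\ge1$ is a constant, and $\iota$ is uniform in a set of constant size and determines the length of the list. Points beyond that length are ignored, and "the points of $t$" refers to the others. The joint law of $(t,w)$ can be tabulated in polynomial time, and $K\ge|V_\Gamma|$.

LEMMA 4 (COMPLETENESS). *If $\Gamma$ is a Yes instance, then some $Y$ of Boolean rank at most $gM^2K$ satisfies $\Pr[X\ne Y]\le4\epsilon$.*

PROOF. Call a point *marked* if its vertex lies in the set promised by the Yes case. The features are the $KMD=gM^2K$ triples in $J\times[M]\times\{0,\dots,D-1\}$.

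Suppose $t$ has at least $m$ marked points, where $m\le M$. Let $d$ be the $s$-th symbol in the tag of its $m$-th marked point. Let $t^0$ be $t$ with that symbol overwritten by $0$, and define $\phi_s(t,m)=(t^0,m,d)$. For fixed $s$ this map is injective, since writing $d$ back recovers $t$. Give row $(s,a)$ all features $\phi_s(t,m)$ with $a_t=1$.

In a column, call type $s$ *served* if, for some $m\le M$, the $m$-th marked point of $t_s$ has the same tag as a marked point of $w$. For each served type, give the column one such feature $\phi_s(t_s,m)$. Call $s$ *blocked* if some marked point of $w$ has $0$ as its $s$-th symbol.

Let $s$ be served and not blocked. By injectivity, row $(s,a)$ has the column's feature $\phi_s(t_s,m)$ exactly when $a_{t_s}=1$. The row has none of the features that the column took for types $s'\ne s$. Indeed, in every feature $(t^0,m,d)$ of the row, the $m$-th marked point of $t^0$ has $s$-th symbol $0$. In a feature taken for $s'$, that symbol equals the $s$-th symbol of a marked point of $w$, which is nonzero. Thus $Y(u,v)=X(u,v)$.

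It remains to bound three probabilities, which we do in the ideal channel.

- The number of marked points of $t_s$ whose step is also marked is Poisson with mean at least $\sigma\kappa$. It is zero with probability at most $\epsilon$.
- The pointer $t_s$ has more than $M$ marked points with probability at most $\kappa/M\le\epsilon$.
- Type $s$ is blocked with probability at most $g\kappa/D\le\epsilon$.

Passing to the actual channel adds at most $2\gamma'\le\epsilon$. $\square$

LEMMA 5. *There is $\eta>0$, depending only on $g,\gamma,\kappa,D,S$ and not on $\delta$, such that the channel of every No instance is $(g,\gamma)$-diffuse.*

PROOF. Passing to the ideal channel changes the left side in Definition 3 by at most $(g+1)\gamma'$, and the right side by at most $g\gamma'$. So it suffices to show that the ideal channel is $(g,\gamma/2)$-diffuse.

Fix $f$. Let $F(w)=\mathbb Ef(w+\Pi)$, where $\Pi$ is a multiset of $\mathrm{Poisson}(R)$ uniform points.

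*Interpolation.* We build multisets $w_1,\dots,w_g$ from independent clusters. For $I\subseteq[g]$, an *$I$-cluster* draws a uniform point $x$ and adds an independent step from $x$ to each $w_i$ with $i\in I$. For $\lambda\in[0,1]$, the numbers of clusters are independent Poisson variables with means

- $(1-\lambda)R$ for $I=[g]$,
- $\lambda R$ for each $I$ of size two,
- $(1-\lambda)(g-2)R$ for each $I$ of size one.

Let $\Phi(\lambda)=\mathbb E\prod_iF(w_i)$. For every $\lambda$, each $w_i$ consists of $\mathrm{Poisson}((g-1)R)$ uniform points, so $\mathbb EF(w_i)=\mathbb Ef(w)$.

At $\lambda=0$ the centers of the $[g]$-clusters play the role of $t$, and $\Phi(0)=\mathbb E_t[\mathbb E[f(w)\mid t]^g]$. At $\lambda=1$ each cluster affects only two factors. Theorem 1 and $F^2\le F$ then give $\Phi(1)\le(\mathbb Ef(w))^{g/2}$. It remains to prove $|\Phi'|\le\gamma/2$.

Put $\nabla_i(x)=F(w_i+x)-F(w_i)$ and $d_i(x)=\mathbb E[\nabla_i(x')\mid x]$. Given $w_1,\dots,w_g$, one extra $I$-cluster changes the product in expectation by

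$$\Delta_I=\sum_{\emptyset\ne I'\subseteq I}\mathbb E_x\prod_{i\in I'}d_i(x)\prod_{i\in[g]\setminus I'}F(w_i).$$

The derivative of an expectation with respect to a Poisson mean is the expected effect of one extra arrival. Hence

$$\Phi'(\lambda)=R\;\mathbb E\Big[-\Delta_{[g]}+\sum_{|I|=2}\Delta_I-(g-2)\sum_{|I|=1}\Delta_I\Big].$$

A term with $|I'|=1$ has coefficient $-1+(g-1)-(g-2)=0$. A term with $|I'|=2$ has coefficient $-1+1=0$. All factors are at most one in absolute value, so Hölder's inequality gives

$$|\Phi'(\lambda)|\le2^g\sup_{w_i}\;R\,\mathbb E_x|d_i(x)|^3. \tag{9}$$

*The third moment.* Fix $w_i$ and drop the index from $\nabla_i$ and $d_i$. The multiplicities $\Pi(x)$ are independent Poisson variables with mean $r=R/|\Omega|$, and

$$\mathbb E[f(w_i+\Pi)(\Pi(x)-r)]=r\nabla(x).$$

The variables $(\Pi(x)-r)/\sqrt r$ are orthonormal, so Bessel's inequality gives $\sum_xr\nabla(x)^2\le1$. Thus $\mathbb E_xd^2\le\mathbb E_x\nabla^2\le1/R$.

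Let $\xi=\gamma/2^{g+3}$. The sets $A=\{|\nabla|>\xi\}$ and $A'=\{|d|>2\xi\}$ have measure at most $1/(R\xi^2)\le\delta/\xi^2$. Their projections to $V_\Gamma$ have measure at most $\delta D^S/\xi^2$. Each projection therefore splits into at most $m_1=\lceil3D^S/\xi^2\rceil$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure exactly $\delta$, so the No case gives

$$\Pr[x\in A',\ x'\in A]\le m_1^2\eta\delta .$$

Since $|d(x)|\le\xi+\Pr[x'\in A\mid x]$, every $x\in A'$ steps into $A$ with probability more than $\xi$. Hence $\Pr[A']\le m_1^2\eta\delta/\xi$, and

$$R\,\mathbb E_x|d|^3\le2\xi R\,\mathbb E_xd^2+R\Pr[A']\le2\xi+\kappa m_1^2\eta/\xi .$$

For $\eta=2\xi^2/(\kappa m_1^2)$ this is at most $4\xi$, and (9) gives $|\Phi'|\le\gamma/2$. $\square$

**From matrices to networks.** Algorithm 1 turns the pointer matrix into a graph in which almost every pair is an entry of that matrix.

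**Algorithm 1** Reduction

```
Input: regular graph Γ, number of groups m0, group size n0
1: Tabulate the channel of Γ. Let X be its pointer matrix.
2: Create m0 ordered groups of n0 vertices each.
3: For each vertex x, draw an independent row u(x) and column v(x).
4: For x in an earlier group than y, add the edge {x,y}
   if X(u(x), v(y)) = 1.
5: Output the resulting graph G.
```

THEOREM 3. *Fix a rational $\rho\in(0,1)$ and constants $\sigma,\alpha\in(0,1)$ and $C\ge1$. There is $\eta>0$ such that, for every fixed $\delta$, a randomized polynomial time reduction maps instances of $\mathrm{SSE}(\sigma,\eta,\delta)$ to a graph $G$ and an integer $k\le n^\alpha$. With probability at least $0.99$, the graph satisfies $\big||E|-\rho N\big|\le\alpha N$, and:*

- *In the Yes case, some $k$-labeling has $h(\omega)\ge(1-\alpha)N$.*
- *In the No case, every labeling with at most $Ck$ features has*

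$$\big|\,|E\cap\mathcal F(\omega)|-\rho\,|\mathcal F(\omega)|\,\big|\le\alpha N. \tag{10}$$

PROOF. Let $\epsilon=\alpha/7$ and $m_0=\lceil1/\epsilon\rceil$. This fixes $\kappa$ and $M$. Put $C_1=C\binom{m_0}2gM^2$. The condition of Lemma 3 reads $g\ge(8/\epsilon)\log(9C_1^2/\epsilon^4)$. Its right side is $O(\log g)$, so it holds for some constant $g\ge3$.

Take $\gamma,S,K_0$ from Lemma 3, and then $\eta$ from Lemma 5. Set $k=\binom{m_0}2gM^2K$, so that $Ck=C_1K$. Run Algorithm 1 with $n_0$ a sufficiently large polynomial in $K$. Rows and columns can be sampled in polynomial time, up to negligible error.

At most an $\epsilon$ fraction of the pairs lie inside groups. Between two groups, the adjacency matrix is an $n_0\times n_0$ sample of $X$. By the bounded differences inequality, its density is within $\epsilon$ of $\rho$ with high probability. This gives the claim on $|E|$.

In the Yes case, give each pair of groups its own copy of the features of Lemma 4. The earlier group receives row labels and the later group receives column labels. Vertices in different groups can share only features from the copy for their two groups. By bounded differences, the error between any two groups is at most $5\epsilon$ with high probability. The total error is at most $6\epsilon N$.

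In the No case, Lemmas 3 and 5 give $\mathrm{val}_{Ck}(\pm(X-\rho))\le4\epsilon$. The logarithm of the number of rows is $O(K)$, so Lemma 1 applies. With high probability, both values are at most $6\epsilon$ between every two groups. The pairs inside groups contribute at most $\epsilon N$ more, which gives (10). $\square$

## 4. APPLICATIONS AND NP-HARDNESS

### 4.1 Consequences of Theorem 3

For sparse networks, [30] gives edges a weight $W>0$:

$$h_W(\omega)=W\,|E\cap\mathcal F(\omega)|+N-|E\cup\mathcal F(\omega)|. \tag{11}$$

The recommended value is $W=N/|E|$. In the generative model of [30], a pair is joined with probability $p$ if it shares a feature and with probability $q<p$ otherwise. The log-likelihood is then an increasing affine function of $h_W$, with $W=\log\frac pq\big/\log\frac{1-q}{1-p}$.

COROLLARY 1. *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon>0$ and $C\ge1$. No randomized polynomial time algorithm that uses at most $Ck$ features can guarantee any of the following, even on inputs that $k$ features fit on a $1-\epsilon$ fraction of the pairs or entries.*

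*(a) A $1/2+\epsilon$ fraction of the optimum of $h_W$ over $k$-labelings. Here $W$ is any fixed positive constant, or $W=N/|E|$.*

*(b) Recall at least $\epsilon$ together with precision at least $|E|/N+\epsilon$, both measured against $E$.*

*(c) A Boolean factorization that agrees with a given 0/1 matrix on a $1/2+\epsilon$ fraction of its entries.*

*The ratio $1/2$ in (a) and (c) is attained by the all-zeros or the all-ones solution.*

PROOF. We apply Theorem 3 with $\alpha$ sufficiently small. Note that

$$h_W=N-|E|+(W+1)|E\cap\mathcal F|-|\mathcal F|.$$

(a) For fixed $W$, take $\rho$ within $\alpha$ of $1/(W+1)$. Up to $O(\alpha N)$, the optimum in the Yes case is $2(1-\rho)N$, while by (10) every score in the No case is $(1-\rho)N$. For $W=N/|E|$, the corresponding values are $(2-\rho)N$ and $(1-\rho)N+\rho|\mathcal F|\le N$, up to $O_\rho(\alpha N)$. Take $\rho$ small, and then $\alpha$.

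(b) Take $\rho=1/2$. Such a labeling has

$$|E\cap\mathcal F|-\rho|\mathcal F|\ge(\epsilon-\alpha)|\mathcal F|\ge(\epsilon-\alpha)\epsilon|E|.$$

This violates (10), so finding it identifies the Yes case.

(c) Take $\rho=1/2$ and use the matrix between two groups in the proof of Theorem 3.

For the last claim, the scores of the two trivial solutions sum to the perfect score. $\square$

Inequality (10) is preserved under averaging of predictions. It therefore also covers affiliation models [32], which predict a pair with probability $1-\prod(1-p_i)$, the product being over its common features. That prediction is the average of the labelings obtained by keeping each feature $i$ with probability $p_i$.

### 4.2 Networks with a perfect labeling

THEOREM 4. *There is a constant $\epsilon_0>0$ for which it is NP-hard, under randomized reductions, to distinguish graphs with a $k$-labeling of score $N$ from graphs on which every $k$-labeling has score at most $(1-\epsilon_0)N$.*

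PROOF. We first obtain a gap for the exact problem on sparse graphs, and then spread it over a constant fraction of all pairs.

*A sparse instance.* Take a graph from Theorem 2 and subdivide each edge twice. The result $H$ is triangle-free, and its vertex cover number has grown by exactly $m$.

Form a bipartite graph $\mathcal B$ with a copy of $E(H)$ on each side, joining $e$ to $f$ if they are equal or share an endpoint. For each ordered joined pair with $e\ne f$, add a left vertex $l_{ef}$, a right vertex $r_{ef}$, and the edges $(l_{ef},r_{ef})$, $(l_{ef},f)$ and $(e,r_{ef})$. This gadget follows Orlin [26].

A biclique containing $(l_{ef},r_{ef})$ lies inside $\{l_{ef},e\}\times\{r_{ef},f\}$. So each gadget needs its own biclique, and these bicliques can cover exactly the edges other than the diagonal edges $(e,e)$. A set of diagonal edges fits in one biclique exactly when the corresponding edges of $H$ meet pairwise, that is, when they form a star. Hence the biclique cover number $\mathrm{bc}(\mathcal B)$ is the number of gadgets plus the vertex cover number of $H$.

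The graph $\mathcal B$ has $K\le15m$ vertices on each side and maximum degree at most $9$. So for some constant $c'>0$ it is NP-hard to distinguish $\mathrm{bc}(\mathcal B)\le k_1$ from $\mathrm{bc}(\mathcal B)\ge k_1+c'K$, where $k_1\le K$.

*A dense matrix.* Fix a small rational $\theta>0$. A row is a random set $a$ that contains each left vertex independently with probability $\theta$. A column is a uniform right vertex $v$. Set $X(a,v)=1$ if $a$ contains a neighbor of $v$. Each biclique $A\times B$ gives the rectangle $\{a:a\cap A\ne\emptyset\}\times B$, so $X$ has Boolean rank at most $\mathrm{bc}(\mathcal B)$.

Conversely, suppose $Y$ has Boolean rank $k\le2K$ and $\Pr[X\ne Y]\le\theta^3$. We claim that

$$\mathrm{bc}(\mathcal B)\le k+O(\theta\log(1/\theta))\,K. \tag{12}$$

Call a column *bad* if its error probability exceeds $\theta^2$. There are at most $\theta K$ bad columns. Remove them from the column sets $B_i$ of $Y$, and discard features whose column set becomes empty. Call feature $i$ *honest* if the columns in $B_i$ have a common neighbor. In that case $B_i$ and all its common neighbors form a biclique.

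If $i$ is dishonest, then $B_i$ contains a set of at most ten columns with no common neighbor: take any one column and, for each of its neighbors, a column that misses it. A row with feature $i$ either has an error in one of these columns or contains two of their at most $90$ neighbors. This has probability $O(\theta^2)$. So the set $T(a)$ of dishonest features of row $a$ satisfies

$$H(T(a))=O(K\theta^2\log(1/\theta)).$$

Call a good column $v$ *deficient* if some edge $(j,v)$ lies in no honest biclique. Let $\mathcal N$ be the set of at most $81$ columns that share a neighbor with $v$. With probability at least $\theta(1-\theta)^{729}-81\theta^2\ge\theta/2$, the vertex $j$ is the only element of $a$ adjacent to $\mathcal N$, and $Y$ is correct on all good columns of $\mathcal N$.

On this event, $a$ and $v$ share some feature $i$. If $i$ were honest, we would have $B_i\subseteq\mathcal N$ and $X(a,\cdot)=1$ on $B_i$. Then $j$ would be a common neighbor of $B_i$, contrary to the choice of $j$.

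Consider the event that $v$ has a feature in $T(a)$. We have shown that it has probability at least $\theta/2$. Since $v$ is good, $X(a,v)=1$ with probability at least $1-2\theta$ given this event, while its unconditional probability is at most $9\theta$. Pinsker's inequality gives

$$I(X(a,v);T(a))\ge\tfrac\theta2\cdot2(1-11\theta)^2\ge\theta/2 .$$

Among $d$ deficient columns we can choose $d/81$ with disjoint neighborhoods, and their entries are independent. Hence $d\theta/162\le H(T(a))$, so $d=O(K\theta\log(1/\theta))$. The honest bicliques, together with one star for each bad or deficient column, cover $\mathcal B$. This proves (12).

*The network.* Set $k=k_1+2$, and fix $\theta$ so that the last term of (12) is below $c'K/2$. Sample $n_0$ rows and $n_0$ columns, with $n_0$ a large polynomial in $K$. Make each sample a clique, and join the two cliques according to $X$.

If $\mathrm{bc}(\mathcal B)\le k_1$, the $k_1$ rectangles and the two cliques give a perfect $k$-labeling. If $\mathrm{bc}(\mathcal B)\ge k_1+c'K$, then by (12) every $Y$ of Boolean rank at most $k$ has error above $\theta^3$. Apply Lemma 1 to $Z=2X-1$, and note that the sampled density is concentrated. With high probability, every $k$-labeling errs on at least $\theta^3n_0^2/2\ge\theta^3N/4$ pairs. $\square$

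In particular, Objective 1 has no PTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The theorem also applies to graphs drawn exactly from the generative model.

COROLLARY 2. *Fix rationals $0\le q<p\le1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(n,k)$ can, for every ground-truth $k$-labeling, return with probability $2/3$ a $k$-labeling whose precision and recall against the ground truth are both at least $1-\epsilon_0/3$.*

PROOF. Given $G$ from Theorem 4, keep each edge with probability $p$ and insert each non-edge with probability $q$. If $G$ has a perfect labeling, the result is a sample from the model. The algorithm then returns a labeling with score at least $(1-2\epsilon_0/3)N$ on $G$. In the other case no such labeling exists. $\square$

## 5. RELATED WORK

**Learning latent features.** A perfect score is a cover of the edges by $k$ cliques, which gives the NP-hardness observed in [9, 30]. The minimum size of an exact biclique cover is hard to approximate [11]. Under the Exponential Time Hypothesis, deciding whether $k$ bicliques suffice needs time doubly exponential in $k$ [12]. Approximation schemes for the number of errors in Boolean factorization have this dependence on $k$ [5, 16]; see the surveys [23, 27]. These lower bounds concern exact covers. To our knowledge, no earlier result excluded an additive error of $\epsilon n^2$ in polynomial time.

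Positive results with growing $k$ restrict the labels. Chen, Song, Tao and Zhang [13] give a quasi-polynomial additive scheme when each vertex has few features, and a recovery algorithm for random labels. Göbel, Ruff and Schiller [18] recover the cliques of dense random intersection graphs.

**Hardness of approximation.** Agnostic learning of monomials is hard with gap $1-\epsilon$ versus $1/2+\epsilon$ [14]. There the features of the examples are given, whereas our algorithm may invent them. Manurangsi [21] derives from SSEH the hardness of finding one large biclique. Excluding large bicliques does not suffice here, because many inaccurate rectangles can place their errors on the same few pairs.

**Sources of the techniques.** The labeling in Lemma 4 adapts coded caching [20], in the array form of [31]. Such schemes are closely related to dense Ruzsa–Szemerédi graphs [3]. Hiding a vertex of a small set in an unordered tuple is due to Raghavendra, Steurer and Tulsiani [28, 29]. The connection between small-set expansion and higher moments appears in [7], and the moment matching in Lemma 5 is in the spirit of the invariance principle [25]. Lemma 3 uses weak regularity [17], common neighborhoods of a sample as in clique testing [19], and extrapolation from a subsample as in lossy population recovery [24].

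## 6. CONCLUSION

**Summary.** We determined the approximability of the latent feature objective of [9, 30] when $k$ is part of the input. It has no PTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If SSEH holds as well, no efficient method improves on the trivial labelings in the worst case, even with any constant factor more features.

**Open Problems.** Our tight bound depends on small-set expansion and on a small error in the Yes case. Can it be based on NP-hardness alone? What is the best ratio on networks with a perfect labeling? Can the reductions be made deterministic? Does the bound persist when an edge requires $r\ge2$ common features, or when the algorithm may use polynomially more features?

## 7. REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

[2] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

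[3] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

[4] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[5] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

[6] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[7] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[8] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

[9] F. Bonchi, A. Gionis, and A. Ukkonen. Overlapping correlation clustering. In *ICDM*, 2011.

[10] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

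[11] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer. Nearly tight approximability results for minimum biclique cover and partition. In *ESA*, 2014.

[12] L. S. Chandran, D. Issac, and A. Karrenbauer. On the parameterized complexity of biclique cover and partition. In *IPEC*, 2016.

[13] S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. In *ITCS*, 2022. arXiv:2102.01570.

[14] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.

[15] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[16] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms*, 2020.

[17] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

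[18] A. Göbel, J. Ruff, and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

[19] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[20] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

[21] P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum $k$-cut from the small set expansion hypothesis. In *ICALP*, 2017.

[22] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[23] P. Miettinen and S. Neumann. Recent developments in Boolean matrix factorization. In *IJCAI*, 2020. arXiv:2012.03127.

[24] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

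[25] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

[26] J. Orlin. Contentment in graph theory: covering graphs with cliques. *Indag. Math.*, 1977.

[27] M. Parnas. Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900, 2026.

[28] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[29] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. arXiv:1011.2586.

[30] C. E. Tsourakakis. Provably fast inference of latent features from networks. In *WWW*, 2015.

[31] Q. Yan, M. Cheng, X. Tang, and Q. Chen. On the placement delivery array design for centralized coded caching scheme. *IEEE Trans. Inf. Theory*, 2017.

[32] J. Yang and J. Leskovec. Community-affiliation graph model for overlapping network community detection. In *ICDM*, 2012.
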